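# GUIDED QUERY SYNTHESIS FOR AGNOSTIC LEARNING UNDER UNKNOWN WELL-CONDITIONED LOG-CONCAVE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Molecular query synthesis perturbs the latent features of known molecules and sends the decoded structures to an oracle. The distribution of these features is unknown, and the oracle need not resemble the predictor. We prove that guided synthesis has an advantage over library selection despite both difficulties. We assume that features have a density $e^{-U}$ on $\mathbb R^d$ with $I\preceq\nabla^2U\preceq\kappa I$, available only through samples. The oracle is bounded and otherwise arbitrary. Our learner competes with all bounded Lipschitz functions of $k$ linear features, including clipped networks with $k$ first-layer units. Its expected squared error is at most $\frac{(\kappa+1)^2}{4\kappa}\mathrm{OPT}+\varepsilon$. Up to factors independent of $d$, which are exponential in a polynomial of the other parameters, it uses $\widetilde O(\sqrt d)$ reference points, $\widetilde O(d^{3/2})$ queries, and time $d^{O(1)}$ with an absolute exponent. The ratio improves to $1+\alpha$ when the exponent may depend on $k,\kappa,\alpha$. Assuming that sparse noisy parity is hard, no library method attains any constant ratio with an absolute exponent. Under the same assumption, no synthesis method attains ratio one with an exponent independent of $\varepsilon$, for any $\kappa>1$.

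## 1 INTRODUCTION

A molecular predictor is judged on real compounds, but a generator lets it be trained on others. Influence-guided Molecular Query Synthesis (iMQS) uses this freedom by moving stored latent features in a chosen direction, decoding the result, and requesting its label (Anonymous, 2027). Its experiments compare guided synthesis with library selection and with random perturbation. Its theory controls one acquisition with the predictor's body fixed. This leaves the motivating question open: can guided synthesis learn a representation that cannot be learned efficiently from a library?

For standard Gaussian inputs, Diakonikolas et al. (2024) give a positive answer. They smooth the oracle with noise that preserves the Gaussian distribution, and its gradients then reveal a small relevant subspace. This step needs the input distribution. Encoded molecules need not follow the generator's prior, and a small discrepancy in each coordinate can make the two distributions almost disjoint. Queries drawn from the prior may then say nothing about the labels of real molecules. Some assumption is unavoidable, since queries do not help distribution-free agnostic learning (Feldman, 2009).

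We show that samples can replace knowledge of the distribution when its density is log-concave and well conditioned. The argument starts from a limit on perturbations: Gaussian noise with covariance $\Sigma$ barely changes such a distribution if the Frobenius norm of $\Sigma$ is small. Isotropic noise meets this limit at variance $d^{-1/2}$, which leaves about $\sqrt d$ directions in which the smoothed oracle can vary. The limit allows larger noise in those directions, leaving about $d^{1/4}$, and so on. Our acquisition rule runs these reductions simultaneously, guided by the observed labels. It ends with a subspace whose dimension is bounded independently of $d$.

Fitting on this subspace gives a constant approximation ratio against every bounded oracle. The ratio depends only on the condition number, and equals one for an isotropic Gaussian. For squared loss, polynomial features bring it arbitrarily close to one. Section 4 states these results. Section 5 shows, assuming hardness of sparse noisy parity, that libraries cannot match the constant ratio and that ratio one is out of reach for every condition number above one.

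## 2 Related work

**Query synthesis and pool selection.** Membership queries were studied by Angluin (1988), and Baum & Lang (1992) observed that synthetic inputs can receive meaningless labels. Awasthi et al. (2013) responded by restricting queries to the neighborhood of random examples. Hopkins et al. (2020), Wang & Dughmi (2026), and Sharma (2026) study the label savings from synthesis and when pools can reproduce them. Chen et al. (2021) learn one-hidden-layer ReLU networks under Gaussian inputs when the oracle is itself such a network. We make no such assumption on the oracle.

**Agnostic learning with queries.** The closest result is that of Diakonikolas et al. (2024). They obtain error $\mathrm{OPT}+\varepsilon$ for multi-index models under the standard Gaussian, with a fixed polynomial dependence on $d$. Their class permits unbounded functions with bounded average gradient, and their dependence on $k$ is better than ours. Diakonikolas, Kane & Ma (2026) study query-efficient regression of one ReLU under Gaussian inputs. Recent methods without queries treat fixed ReLU architectures under the Gaussian (arXiv:2612.46328) or distributions that are smooth relative to it (Diakonikolas, Iakovidis, Kane & Ma, 2026). We know of no earlier guarantee for general multi-index models under an unknown well-conditioned distribution in which both the ratio and the exponent of $d$ are independent of the class. Our lower bound adapts the rejection step of Feldman (2009); Lange & Qiao (2026) prove related limits for testable learning. The additional requirement here is that rejection must preserve log-concavity.

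**Influence and dimension reduction.** iMQS measures the influence of a training record on validation loss. We measure the influence of a latent direction on the oracle, using the gradient outer product as in Diakonikolas et al. (2024). Hristache et al. (2001) also adapt a smoothing window to estimated gradients. Their window narrows along influential directions, whereas ours widens. The isotropic scale $d^{-1/2}$ is familiar from Langevin sampling (Chewi et al., 2021), and our ridge updates resemble those used in online row sampling (Cohen et al., 2016).

## 3 Generating queries without knowing the distribution

Each cycle draws a reference point, queries a frame of perturbations around it, and estimates a gradient. The gradients determine the perturbation covariance for later cycles. A predictor is fitted after the last cycle.

### 3.1 Preliminaries

Reference and test features are independent draws from a distribution $P$ on $\mathbb R^d$, with $d\ge4$.

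**Assumption 3.1.** *The distribution $P$ has density $e^{-U}$, where $U$ is smooth and $I\preceq\nabla^2U\preceq\kappa I$ everywhere. The learner knows $\kappa$ and can draw samples from $P$. It has no other access to $P$.*

No bound on higher derivatives of $U$ is required. A query at $x$ returns $Y(x)\in[-1,1]$. Responses may be deterministic or independently randomized, and their mean $y(x)$ is an arbitrary measurable function. In the molecular setting, $Y(x)$ is the normalized evaluation of the decoded structure, with any value assigned to an invalid output. It is the label of a reference molecule whenever decoding that molecule's feature recovers it.

Let $\mathcal C_{k,\Lambda}$, for $k,\Lambda\ge1$, contain all $\Lambda$-Lipschitz functions $c:\mathbb R^d\to[-1,1]$ that depend on at most $k$ linear features. It includes every $\Lambda$-Lipschitz multilayer perceptron with $k$ first-layer units and clipped output, at any depth. The regression and classification risks are
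$$R_{\rm sq}(h)=\mathbb E\,(Y(X)-h(X))^2,\qquad R_{\rm cl}(h)=\tfrac12\,\mathbb E\,[1-Y(X)h(X)],\qquad X\sim P.\tag{1}$$
For classification, $Y\in\{-1,1\}$ and $R_{\rm cl}(h)$ is the error rate of a prediction with mean $h$. Write $\mathrm{OPT}_{\rm sq}$ and $\mathrm{OPT}_{\rm cl}$ for the infima over $\mathcal C_{k,\Lambda}$. The returned predictor may lie outside this class.

Running time counts arithmetic operations and includes evaluating the predictor. We treat sampling from standard distributions, eigendecomposition, and elementary functions of polynomially bounded arguments as polynomial-time primitives.

### 3.2 The acquisition rule

For $\Sigma\succ0$, define the smoothed oracle $y_\Sigma(x)=\mathbb E\,y(x+Z)$, where $Z\sim N(0,\Sigma)$. To estimate its gradient, draw a uniformly random orthonormal basis $o_1,\dots,o_d$ and an independent radius $r$ from the chi distribution $\chi_{d+1}$. Query $Y_i=Y(x+r\Sigma^{1/2}o_i)$ and set
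$$g=\frac{c_d}{d}\,\Sigma^{-1/2}\sum_{i=1}^dY_io_i,\tag{2}$$
where $c_d\le\sqrt d$ is the mean of $\chi_d$.

The covariance depends on a perturbation budget $s\in(0,1]$ and an influence threshold $\tau\in(0,1]$. Put
$$L=\lceil\log_2\log_2d\rceil,\quad b=\frac{289}{s^2\tau},\quad b_j=b\,16^{L-j}d^{\,2^{-j-1}},\quad T=\Big\lceil\frac{b_0\ln(1+d)}{\tau}\Big\rceil,\quad \theta_j=\frac{\tau T}{4^{L-j}}.\tag{3}$$
The learner stores positive semidefinite matrices $S_0,\dots,S_L$ and uses
$$A_0=I,\qquad A_{j+1}=S_j(S_j+\theta_jI)^{-1}A_j,\qquad \Sigma=\sum_{j=0}^L\frac{A_j^\top A_j}{b_j}.\tag{4}$$
Each level passes on the directions in which it has recorded large gradients. Later levels have smaller $b_j$ and therefore perturb these directions more strongly.

### 3.3 From the acquired labels to a predictor

**Algorithm 1** Guided synthesis from reference samples

**Require:** reference sampler; oracle; parameters $s,\tau$; degree $D$

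1. Set $S_0=\dots=S_L=0$.
2. **For** $t=1,\dots,T$:
   - Compute $A_0,\dots,A_L$ and $\Sigma_t$ by equation 4.
   - Draw a fresh $x_t\sim P$. Obtain $g_t$ by equation 2 at $(x_t,\Sigma_t)$.
   - Add $(A_jg_t)(A_jg_t)^\top$ to $S_j$ for every $j$.
3. Let $V$ be spanned by the eigenvectors of $S_L$ with eigenvalue above $\tau T$.
4. Partition the inputs into cells using a grid on their projections onto $V$.
5. Draw fresh labeled reference points. For regression, fit a polynomial in $x$ of degree at most $D$ on each cell by least squares, and clip it to $[-1,1]$. For classification, use the majority label in each cell.
6. **Return** the fitted predictor.

Section B specifies $s$, $\tau$, and the grid.

## 4 Theoretical analysis

The first result uses a constant prediction on each cell. Expectations are over the learner's samples and randomness.

**Theorem 4.1.** *Under Assumption 3.1, let $\varepsilon\in(0,1)$ and $M=2k\Lambda\kappa/\varepsilon$. For every oracle with responses in $[-1,1]$, Algorithm 1 with $D=0$ returns a predictor satisfying*
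$$\mathbb E\,R_{\rm sq}(h)\le\frac{(\kappa+1)^2}{4\kappa}\,\mathrm{OPT}_{\rm sq}+\varepsilon.\tag{5}$$
*For binary responses, it returns a classifier satisfying*
$$\mathbb E\,R_{\rm cl}(h)\le\frac{\kappa+1}{2}\,\mathrm{OPT}_{\rm cl}+\varepsilon.\tag{6}$$
*Acquisition uses $M^{O(1)}\sqrt d\,\log^5d$ unlabeled reference points and $d$ queries per point. Fitting uses $\exp(M^{O(1)})$ labeled reference points. The running time is $d^{O(1)}\exp(M^{O(1)})$. All implied constants are absolute.*

**Theorem 4.2.** *Under Assumption 3.1, let $\alpha,\varepsilon\in(0,1)$. For every oracle with responses in $[-1,1]$, Algorithm 1 with a degree $D=O(k\kappa^5/\alpha^6)$ satisfies*
$$\mathbb E\,R_{\rm sq}(h)\le(1+\alpha)\,\mathrm{OPT}_{\rm sq}+\varepsilon.\tag{7}$$
*Its samples, queries, and running time are at most $d^{O(D)}$ times a factor depending only on $k,\Lambda,\kappa,\alpha,\varepsilon$.*

**Interpretation.** These bounds concern test error and compare with the best predictor over all choices of first-layer weights. In Theorem 4.1, network size affects neither the ratio nor the exponent of $d$. For example, $\kappa=2$ gives regression ratio $9/8$. In Theorem 4.2, the exponent is independent of $\Lambda$ and $\varepsilon$. Independent repetition followed by validation converts either result into a high-probability guarantee.

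## 5 Comparisons and limits

We now ask whether synthesis is needed and whether the approximation ratio can be removed. The computational statements use the following hypothesis, in the model of Section 3.1.

**Hypothesis 5.1 (sparse noisy parity).** *Samples have the form $(a,\ell)$, with $a$ uniform on $\{-1,1\}^d$. In the planted case, $\ell=\prod_{i\in I}a_i$ for an unknown set $I$ of size $r$, flipped independently with probability $\eta$. In the null case, $\ell$ is an independent uniform sign. For every constant $\eta\in(0,1/2)$ and every $C$, there is an $r$ such that no $O(d^C)$-time algorithm identifies the case with probability $2/3$ for all large $d$.*

The best known algorithms have exponent linear in $r$ (Valiant, 2015). A *library learner* receives independent points from $P$ and may label any of them, but makes no other queries.

**Proposition 5.2.** *Let $P=N(0,I)$.*

*(a) For every library learner with at most $d/2$ points, some oracle in $\mathcal C_{1,1}$ forces expected squared error at least $1/5$.*

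*(b) Under Hypothesis 5.1, there are no constants $K,C$ and function $f$ for which a library learner guarantees $\mathbb ER_{\rm sq}(h)\le K\,\mathrm{OPT}_{\rm sq}+\varepsilon$, for all oracles and all $k,\Lambda,\varepsilon$, in time $f(k,\Lambda,\varepsilon)d^C$.*

Both parts follow from standard arguments. Together with Theorem 4.1, they separate synthesis from selection in the number of real inputs required and in computation.

**Theorem 5.3.** *Assume Hypothesis 5.1 and fix any $\kappa>1$. There are no constant $C$ and function $f$ for which a learner with reference samples and unrestricted queries guarantees*
$$\mathbb E\,R_{\rm sq}(h)\le\mathrm{OPT}_{\rm sq}+\varepsilon$$
*in time $f(\varepsilon)d^C$ for every $P$ satisfying Assumption 3.1. This holds for the class $\mathcal C_{1,1}$, for deterministic smooth oracles, and for any form of returned predictor.*

Thus the attainable regression ratios for $\mathcal C_{1,1}$ are determined, under the hypothesis, when the exponent of $d$ must be independent of $\varepsilon$. Every ratio above one is attainable. Ratio one is attainable exactly when $\kappa=1$.

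## 6 Conclusion

Guided perturbations of reference samples can find a useful representation without a model of the input distribution. Under well-conditioned log-concavity, they give a constant approximation ratio against any bounded oracle, using a number of reference points that grows sublinearly in the dimension.

The results concern Algorithm 1 and do not analyze the iMQS score. Their dependence on accuracy and network size is too large to predict behavior at a budget of a few hundred labels, and we do not claim that encoded molecules satisfy Assumption 3.1. It remains open whether $\sqrt d$ reference points are necessary and whether the exponent in Theorem 4.2 can be made independent of $k$.

## A Derivation of the acquisition rule

This appendix shows that the perturbations respect their budget and leave little influence outside $V$. It uses no assumption on $P$.

**Lemma A.1.** *Given $x$ and $\Sigma$, the estimate in equation 2 has mean $\nabla y_\Sigma(x)$ and always satisfies $g^\top\Sigma g\le1$.*

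*Proof.* Differentiating the Gaussian kernel gives $\nabla y_\Sigma(x)=\Sigma^{-1/2}\mathbb E[y(x+\Sigma^{1/2}\xi)\xi]$ for $\xi\sim N(0,I)$. Write $\xi$ in polar coordinates. Multiplying the $\chi_d$ density by the radius gives $c_d$ times the $\chi_{d+1}$ density. The expectation therefore equals $c_d\mathbb E[Y_io_i]$ for each $i$. Orthonormality gives $g^\top\Sigma g=(c_d/d)^2\sum_iY_i^2\le1$. □

**Lemma A.2.** *In every run, $\|\Sigma_t\|_F\le s$ and $|g_t|^2\le b_0$ for all $t$, and $\dim V\le J:=2b/\tau$. Every unit vector $w\perp V$ satisfies*
$$\sum_{t=1}^T\langle w,g_t\rangle^2\le12\tau T.\tag{8}$$

*Proof.* Write $g_{t,j}=A_jg_t$, using the matrices of cycle $t$. Lemma A.1 and equation 4 give $|g_{t,j}|^2\le b_j$. Hence $\operatorname{tr}S_j\le Tb_j$ throughout the run.

Let $B_j=S_j(S_j+\theta_jI)^{-1}$. Since $0\preceq B_j\preceq I$, every $A_j$ has operator norm at most one. Consequently
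$$\|A_{j+1}^\top A_{j+1}\|_F\le\|B_j\|_F\le(\operatorname{tr}B_j)^{1/2}\le(Tb_j/\theta_j)^{1/2}.$$
Substituting equation 3 yields
$$\|\Sigma_t\|_F\le\frac{\sqrt d}{b_0}+\sum_{j<L}\frac{(Tb_j/\theta_j)^{1/2}}{b_{j+1}}\le\frac1b+\frac{16}{\sqrt{b\tau}}\sum_{j<L}2^{-(L-j)}\le\frac{17}{\sqrt{b\tau}}=s.$$
The choice of $L$ gives $b_L\le2b$. The trace bound on $S_L$ then gives $\dim V\le2b/\tau$.

It remains to bound what each level discards. Put
$$e_{t,j}=g_{t,j}-g_{t,j+1}=\theta_j(S_j+\theta_jI)^{-1}g_{t,j},$$
where $S_j$ is taken before its update. Let $S_j^+$ be the updated matrix. The Sherman–Morrison identity gives
$$e_{t,j}e_{t,j}^\top=\theta_j^2\big(1+g_{t,j}^\top(S_j+\theta_jI)^{-1}g_{t,j}\big)\big[(S_j+\theta_jI)^{-1}-(S_j^++\theta_jI)^{-1}\big].$$
The matrix in square brackets is positive semidefinite, and its coefficient is at most $\theta_j(\theta_j+b_j)$. Summing over cycles gives $\sum_te_{t,j}e_{t,j}^\top\preceq(\theta_j+b_j)I$.

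Now $g_t=g_{t,L}+\sum_{j<L}e_{t,j}$, and the final matrix $S_L$ satisfies $w^\top S_Lw\le\tau T$. The triangle inequality in $\mathbb R^T$ gives
$$\Big(\sum_t\langle w,g_t\rangle^2\Big)^{1/2}\le\sqrt{\tau T}+\sum_{j<L}\big(\sqrt{\theta_j}+\sqrt{b_j}\big)\le2\sqrt{\tau T}+\tfrac43\sqrt{b_0}.$$
Since $b_0\le\tau T$, equation 8 follows. □

Define the average smoothed oracle and its largest remaining influence by
$$\widetilde y=\frac1T\sum_ty_{\Sigma_t},\qquad \mu=\sup_{w\perp V,\ |w|\le1}\int(\partial_w\widetilde y)^2\,dP.\tag{9}$$

**Lemma A.3.** *The remaining influence satisfies $\mathbb E\mu\le26\tau$.*

*Proof.* Let $G_t=g_tg_t^\top$ and $M_t=\mathbb E_{t-1}G_t$, where $\mathbb E_{t-1}$ conditions on earlier cycles. The covariance $\Sigma_t$ is fixed before $x_t$ is drawn. Lemma A.1 and two applications of Jensen's inequality therefore give
$$\int\nabla\widetilde y\,\nabla\widetilde y^\top dP\preceq\frac1T\sum_t\int\nabla y_{\Sigma_t}\nabla y_{\Sigma_t}^\top\,dP\preceq\frac1T\sum_tM_t.$$

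For bounded adapted symmetric $d\times d$ matrices $X_t$, the trace supermartingale of Tropp (2011) gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum_t\big(X_t-\log\mathbb E_{t-1}e^{X_t}\big)\Big)\le d.$$
Take $X_t=-G_t/b_0$. Because $0\preceq G_t\preceq b_0I$, we have $e^{X_t}\preceq I-G_t/(2b_0)$. Thus $\log\mathbb E_{t-1}e^{X_t}\preceq-M_t/(2b_0)$.

Let $\lambda$ be the positive part of the largest eigenvalue of $\sum_t(M_t/2-G_t)$. Monotonicity of the trace exponential gives $\mathbb Ee^{\lambda/b_0}\le1+d$. Hence $\mathbb E\lambda\le b_0\ln(1+d)\le\tau T$. By equation 8, $\mu\le24\tau+2\lambda/T$. Taking expectations proves the claim. □

## B Proofs and supporting analysis

The proof first replaces the oracle by its smoothed version, then removes the directions with little influence, and finally fits the resulting predictor. Unmarked norms and inner products of functions are those of $L^2(P)$. Write $H=\nabla^2U$.

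### B.1 Properties of the reference distribution

We use two results of Brascamp & Lieb (1976). A density whose potential has Hessian at least $\sigma^{-2}I$ satisfies the Poincaré inequality $\operatorname{Var}f\le\sigma^2\mathbb E|\nabla f|^2$, and its marginals inherit this Hessian bound. Marginals also inherit the upper bound $\kappa I$, because the Hessian of a marginal potential is an averaged block of $H$ minus a covariance. Conditional distributions on affine subspaces inherit both bounds directly.

**Lemma B.1 (conditioning).** *Let $x_W$ be the projection onto a subspace $W$, and let $w\in W$ be a unit vector. If $f$ is locally Lipschitz and $f,\nabla f$ have polynomial growth, then almost everywhere*
$$\big|\partial_w\mathbb E[f\mid x_W]\big|\le\big|\mathbb E[\partial_wf\mid x_W]\big|+\kappa\operatorname{Var}(f\mid x_W)^{1/2}.\tag{10}$$
*In particular, conditioning a function with values in $[-1,1]$ increases its Lipschitz constant by at most $\kappa$.*

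*Proof.* The derivative equals $\mathbb E[\partial_wf\mid x_W]-\operatorname{Cov}(f,\partial_wU\mid x_W)$. The function $\partial_wU$ is $\kappa$-Lipschitz, so its conditional variance is at most $\kappa^2$. Apply Cauchy–Schwarz. □

For either risk $R$ in equation 1, let $R_\Sigma$ be obtained by replacing $Y(X)$ with $Y(X+Z)$, where $Z\sim N(0,\Sigma)$ is independent of $X$. The predictor is still evaluated at $X$.

**Lemma B.2 (perturbation).** *If $\|\Sigma\|_F\le s\le1$ and $h:\mathbb R^d\to[-1,1]$ is $\Lambda'$-Lipschitz, with $\Lambda'\ge1$, then*
$$|R(h)-R_\Sigma(h)|\le8\kappa\Lambda'\sqrt s.$$

*Proof.* For a smooth compactly supported vector field $F$, two integrations by parts give
$$\mathbb E(F\cdot\nabla U-\operatorname{div}F)^2=\mathbb E\operatorname{tr}\big((\nabla F)^2\big)+\mathbb E\,F^\top HF.$$
Cutoffs extend this identity to smooth fields with bounded Jacobian. Take $F=\Sigma\nabla U$. Since $\mathbb E\nabla U\nabla U^\top=\mathbb EH$, we have $\mathbb E|F|^2\le\kappa s^2$. Also $\|\nabla F\|_F\le\kappa s$. The right-hand side is therefore at most $2\kappa^2s^2$.

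With $p=e^{-U}$, the quantity squared on the left is $\operatorname{tr}(\Sigma\nabla^2p)/p$. Integrating the heat equation along $p*N(0,t\Sigma)$, for $0\le t\le1$, gives
$$\mathrm{TV}(X,X+Z)\le\tfrac14\int|\operatorname{tr}(\Sigma\nabla^2p)|\,dx\le\kappa s/2.\tag{11}$$

To compare $h(X+Z)$ with $h(X)$, run the diffusion $dX_t=-\frac12F(X_t)\,dt+\Sigma^{1/2}dB_t$ from $X_0=X$, and set $Z=\Sigma^{1/2}B_1$. This diffusion is stationary and reversible, with Dirichlet form $\frac12\mathbb E\nabla h^\top\Sigma\nabla h$. The spectral theorem and $1-e^{-\lambda}\le\lambda$ give
$$\mathbb E(h(X_1)-h(X_0))^2\le\mathbb E\nabla h^\top\Sigma\nabla h\le\Lambda'^2s.$$
Stationarity also gives $\mathbb E|X_1-X-Z|\le\frac12\mathbb E|F|\le\sqrt\kappa\,s/2$. Hence
$$\mathbb E|h(X+Z)-h(X)|\le\Lambda'(\sqrt s+\sqrt\kappa\,s/2).$$
Both losses lie in $[0,4]$ and are $4$-Lipschitz in the prediction. Combining the last display with equation 11 bounds the risk difference by $2\kappa s+4\Lambda'(\sqrt s+\sqrt\kappa\,s/2)\le8\kappa\Lambda'\sqrt s$. □

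**Lemma B.3 (correlation).** *Split the coordinates of a distribution satisfying Assumption 3.1 into orthogonal blocks $(z,u)$. For square-integrable $f(z)$ and $g(u)$,*
$$|\operatorname{Cov}(f,g)|\le\rho\sqrt{\operatorname{Var}f\,\operatorname{Var}g},\qquad\rho=\frac{\kappa-1}{\kappa+1}.$$

*Proof.* Let $\mathcal L=-\Delta+\nabla U\cdot\nabla$, a nonnegative self-adjoint operator that acts on vector fields one coordinate at a time. The Helffer–Sjöstrand (1994) formula states that
$$\operatorname{Var}\phi=\langle\nabla\phi,(\mathcal L+H)^{-1}\nabla\phi\rangle$$
for smooth $\phi$ with $\phi,\nabla\phi\in L^2$. Since $\mathcal L+I\preceq\mathcal L+H\preceq\kappa(\mathcal L+I)$,
$$q(\phi)/\kappa\le\operatorname{Var}\phi\le q(\phi),\qquad q(\phi):=\langle\nabla\phi,(\mathcal L+I)^{-1}\nabla\phi\rangle.$$

By density and scaling, assume that $f$ and $g$ are smooth, Lipschitz, and have variance one. Their gradients occupy different coordinates, so $q(f+g)=q(f-g)$. Writing $r=|\operatorname{Cov}(f,g)|$, we obtain $2+2r\le\kappa(2-2r)$. This is $r\le\rho$. □

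### B.2 Proof of Theorem 4.1

**A common reduction.** Fix a bound $\Lambda'\ge\Lambda$, to be specified for each theorem, and choose
$$s=\Big(\frac{\varepsilon}{128\kappa^2\Lambda'}\Big)^2,\qquad\tau=\frac{\varepsilon^2}{2^{17}\kappa^2k}.\tag{12}$$
Condition on the acquisition run and fix $c\in\mathcal C_{k,\Lambda}$. Project the subspace on which $c$ depends onto $V^\perp$, and call the result $E$. Then $\dim E\le k$. Write $x=(v,z,u)$ for the components in $V$, $E$, and $(V\oplus E)^\perp$. The function $c$ depends only on $(v,z)$. Define
$$\Pi_1=\mathbb E[\,\cdot\mid v,z],\qquad\Pi_2=\mathbb E[\,\cdot\mid v,u],\qquad y'=\Pi_2\widetilde y.$$
The conditional Poincaré inequality and equation 9 give $\|\widetilde y-y'\|^2\le k\mu$.

The average risk $T^{-1}\sum_tR_{\Sigma_t}$ corresponds to a response whose conditional mean is $\widetilde y$. For regression it equals $\nu+\|\widetilde y-h\|^2$, where $\nu\ge0$ does not depend on $h$. For classification it equals $(1-\langle\widetilde y,h\rangle)/2$. Replace $\widetilde y$ by $y'$ to define
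$$R'_{\rm sq}(h)=\nu+\|y'-h\|^2,\qquad R'_{\rm cl}(h)=\tfrac12(1-\langle y',h\rangle).$$
By Lemmas A.2 and B.2, every $\Lambda'$-Lipschitz $h$ with values in $[-1,1]$ satisfies
$$|R(h)-R'(h)|\le\Delta:=8\kappa\Lambda'\sqrt s+4\sqrt{k\mu}.\tag{13}$$
Lemma A.3 and equation 12 give $\mathbb E\Delta\le\varepsilon/(8\kappa)$.

**A predictor on $V$.** For this theorem take $\Lambda'=\Lambda+\kappa$. Let $\bar c=\mathbb E[c\mid v]$ and $\bar y=\mathbb E[y'\mid v]$. Lemma B.1 shows that $\bar c$ is $\Lambda'$-Lipschitz. Given $v$, the function $c$ depends on $z$ and the function $y'$ depends on $u$. Lemma B.3 therefore applies to them conditionally.

For regression, put $c_0=c-\bar c$ and $y_0=y'-\bar y$. Then $\langle c_0,y_0\rangle\le\rho\|c_0\|\|y_0\|$, which implies $\|y_0-c_0\|^2\ge(1-\rho^2)\|y_0\|^2$. Orthogonality gives
$$R'_{\rm sq}(c)=\nu+\|\bar y-\bar c\|^2+\|y_0-c_0\|^2\ge(1-\rho^2)R'_{\rm sq}(\bar c).$$

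For classification,
$$\operatorname{Cov}(y',c\mid v)\le\rho\sqrt{(1-\bar y^2)(1-\bar c^2)}\le\rho(1-\bar y\bar c),$$
so $R'_{\rm cl}(c)\ge(1-\rho)R'_{\rm cl}(\bar c)$.

The reciprocals of $1-\rho^2$ and $1-\rho$ are the ratios in equations 5 and 6. Denote the relevant ratio by $K$, and note that $K\le\kappa$. Equation 13 gives
$$R(\bar c)\le K\,R(c)+(K+1)\Delta.\tag{14}$$
The last term has expectation at most $\varepsilon/4$.

**Fitting.** Center a box in $V$ at the projection of a fresh reference point, with half-width $\sqrt{2J/\varepsilon'}$. The covariance of $P$ is at most $I$, so the expected mass outside this box is at most $\varepsilon'$. Divide the box into cubes of diameter at most $\delta$, and treat its complement as one further cell.

Take $\varepsilon'=\varepsilon/32$ and $\delta=\varepsilon'/\Lambda'$. Replacing $\bar c$ by its value at the center of each cube, and by zero outside the box, increases expected risk by at most $4(\Lambda'\delta+\varepsilon')=\varepsilon/4$. Since $J=M^{O(1)}$, there are $N=\exp(M^{O(1)})$ cells.

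Mourtada et al. (2021) prove the following for responses in $[-1,1]$ and any input distribution: minimum-norm least squares on $N$ features and $n$ independent examples, clipped to $[-1,1]$, has expected risk at most that of the best linear combination plus $O(N/n)$. We apply this to the cell indicators.

For classification, the excess risk of majority vote on a cell $\mathcal B$ is at most the error in the empirical estimate of $\mathbb E[Y\mathbf 1_{\mathcal B}]$. The expected total is at most $\sum_{\mathcal B}\sqrt{P(\mathcal B)/n}\le\sqrt{N/n}$.

Taking $n=O(N/\varepsilon^2)$ makes either error at most $\varepsilon/4$. Combine these bounds with equation 14 and take the infimum over $c$. Finally, equation 3 gives $T=O(J\sqrt d\log^5d)$, and each cycle takes $d^{O(1)}$ time. □

### B.3 Proof of Theorem 4.2

We need a polynomial approximation whose error is proportional to the gradient energy. Its degree then need not grow as the optimal risk becomes small.

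**Lemma B.4.** *Let a distribution on $\mathbb R^k$ have potential $\Phi$ with $I\preceq\nabla^2\Phi\preceq\kappa I$. For every $\beta\in(0,1]$ and bounded Lipschitz $f$, some polynomial $q$ of degree $O(\kappa k/\beta^2)$ satisfies $\mathbb E(f-q)^2\le\beta\,\mathbb E|\nabla f|^2$.*

*Proof.* The claim is trivial for constant $f$. Otherwise, translate the minimizer of $\Phi$ to zero and normalize so that $\mathbb Ef=0$ and $\mathbb E|\nabla f|^2=1$. Then $\mathbb Ef^2\le1$. Since $z\cdot\nabla\Phi\ge|z|^2$, integration by parts gives
$$\mathbb E|z|^2f^2\le k+2(\mathbb E|z|^2f^2)^{1/2},\qquad\mathbb E|z|^{2j+2}\le(k+2j)\mathbb E|z|^{2j}.$$
Thus $\mathbb E|z|^2f^2\le2k+4$ and $\mathbb E|z|^{2D}\le(k+2D)^D$.

Let $\sigma=\sqrt\beta/3$ and $\zeta=z+\sigma\xi$, with $\xi$ an independent standard Gaussian. Put $g(\zeta)=\mathbb E[f\mid\zeta]$. The conditional Poincaré inequality gives $\mathbb E(f(z)-g(\zeta))^2\le\sigma^2$. Set $g_0=g\mathbf 1_{|\zeta|\le r}$, where $r^2=(3k+4)/\sigma^2$. Then
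$$\mathbb E(g-g_0)^2\le r^{-2}\mathbb E[f^2|\zeta|^2]\le\sigma^2.$$
By Jensen's inequality, $f_1(z)=\mathbb E_\xi g_0(z+\sigma\xi)$ is within $2\sigma$ of $f$ in $L^2$.

The density of $z$ is at least $(2\pi)^{-k/2}e^{-\kappa|z|^2/2}$. By Jensen's inequality again, the density of $\zeta$ on the ball of radius $r$ is at least $(2\pi)^{-k/2}e^{-\kappa(r^2+k)/2}$. Since $\mathbb E|g|\le1$, the reciprocal of this quantity bounds the Lebesgue integral of $|g_0|$. Fourier inversion now gives
$$f_1(z)=\mathbb E_{\omega\sim N(0,\sigma^{-2}I)}\big[a(\omega)e^{i\omega\cdot z}\big],\qquad|a|\le B:=\sigma^{-k}e^{\kappa(r^2+k)/2}.$$

Here $\ln B=O(\kappa k/\beta)$. A Gaussian tail bound supplies $\Omega^2=O(\kappa k/\beta^2)$ such that discarding $|\omega|>\Omega$ changes $f_1$ by at most $\sigma/2$. Replace each remaining exponential by its Taylor polynomial of degree below $D$. The resulting $L^2$ error is at most
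$$B\,\Omega^D(k+2D)^{D/2}/D!\le B\,2^{-D}\qquad\text{when }D\ge\max\{k,12e^2\Omega^2\}.$$
This is at most $\sigma/2$ for some $D=O(\kappa k/\beta^2)$. Taking real parts gives a polynomial within $3\sigma=\sqrt\beta$ of $f$. □

*Proof of Theorem 4.2.* Set $m=\lceil4/\alpha\rceil$ and $\Lambda'=2^m(\Lambda+2\kappa m)$. Use the common reduction in Section B.2, with squared loss throughout.

**Filtering the competitor.** The operator $Q=\Pi_1\Pi_2$ on the range of $\Pi_1$ is self-adjoint with spectrum in $[0,1]$. The same holds for $Q'=\Pi_2\Pi_1$ on the range of $\Pi_2$, and $Q\Pi_1=\Pi_1Q'$ there. Define
$$\mathcal N=(I-Q)^m,\qquad\widehat c=c-\mathcal Nc.$$
By Lemma B.1, $Q^jc$ is $(\Lambda+2\kappa j)$-Lipschitz. The binomial expansion shows that $\widehat c$ is $\Lambda'$-Lipschitz. Using $\mathcal N^2\preceq\mathcal N$ and completing the square gives
$$\begin{aligned}\|y'-\widehat c\|^2-\|y'-c\|^2&\le2\langle\Pi_1y',\mathcal Nc\rangle-\langle c,\mathcal Nc\rangle\\&\le\langle\Pi_1y',\mathcal N\Pi_1y'\rangle=\langle y',Q'(I-Q')^my'\rangle\\&\le\tfrac1m\langle y',(I-Q')y'\rangle=\tfrac1m\|y'-\Pi_1y'\|^2\le\tfrac1m\|y'-c\|^2.\end{aligned}\tag{15}$$
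The third line uses $t(1-t)^{m-1}\le1/m$ on $[0,1]$.

Next let $\mathcal S=\sum_{j<m}(I-Q)^j$ and $\psi=\Pi_2\mathcal Sc$. Then $\widehat c=\Pi_1\psi$, and $\psi$ does not depend on $z$. Equation 10, together with $\mathcal SQ\preceq I$ and $\mathcal S\preceq mI$, gives
$$\begin{aligned}\mathbb E|\nabla_z\widehat c|^2&\le\kappa^2\big(\|\psi\|^2-\|\Pi_1\psi\|^2\big)=\kappa^2\langle c,\mathcal S^2Q(I-Q)c\rangle\\&\le\kappa^2m\|c-\Pi_2c\|^2\le\kappa^2m\|c-y'\|^2.\end{aligned}\tag{16}$$
Let $f$ be $\widehat c$ clipped to $[-1,1]$. Clipping increases neither its gradients nor its distance from $y'$. Equations 13, 15, and 16 imply
$$R(f)\le(1+1/m)R'(c)+\Delta,\qquad\mathbb E|\nabla_zf|^2\le\kappa^2m\,R'(c).\tag{17}$$

**Approximation on each cell.** Put $\beta=1/(\kappa^2m^2(m+1))$. Lemma B.4 supplies a degree $D=O(k\kappa^5/\alpha^6)$. Use the grid of Section B.2 with $\varepsilon'=\varepsilon/(8(m+1))$ and a diameter $\delta$ chosen below.

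In each cube, choose $v_0$ at which $e(v)=\mathbb E[|\nabla_zf|^2\mid v]$ is at most its conditional average over that cube. Let $q_0(z)$ be the best degree-$D$ approximation to $f(v_0,z)$ under the conditional distribution given $v_0$. Define
$$\varphi(v)=\mathbb E\big[(q_0(z)-f(v_0,z))^2\mid v\big].$$
Then $\varphi(v_0)\le\min\{1,\beta e(v_0)\}$.

Under any log-concave distribution, the $L^4$ norm of a degree-$D$ polynomial is at most its $L^2$ norm times a constant depending only on $D$ (Carbery & Wright, 2001). Since $|f|\le1$, equation 10 gives $|\nabla\varphi|\le\kappa C_D(1+\varphi)$ for some $C_D\ge1$. Gronwall's inequality then gives $\varphi(v)\le\varphi(v_0)+2(e^{\kappa C_D\delta}-1)$ throughout the cube. Also $|f(v,z)-f(v_0,z)|\le\Lambda'\delta$ there.

Take $\delta$ to be a sufficiently small absolute multiple of $\varepsilon'/(\kappa C_D\Lambda')$. Then $\mathbb E[(q_0-f)^2\mid v]\le\beta e(v_0)+\varepsilon'$ on the cube. Let $q$ combine these polynomials and vanish outside the box, whose complement has mass $\pi$. By equation 17,
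$$\|q-f\|^2\le\beta\kappa^2m\,R'(c)+\varepsilon'+\pi.$$

**Conclusion.** The inequality $R(q)\le(1+1/m)R(f)+(1+m)\|q-f\|^2$ and equation 13 give
$$R(q)\le(1+4/m)R'(c)+2\Delta+(1+m)(\varepsilon'+\pi)\le(1+\alpha)R(c)+4\Delta+(1+m)(\varepsilon'+\pi).$$
Since $\mathbb E\pi\le\varepsilon'$, the last two terms have expectation at most $3\varepsilon/4$.

The learner does not know $E$, but a polynomial in $z$ is a polynomial in $x$ of the same degree. Thus $q$ belongs to the space fitted by Algorithm 1. This space has at most $(d+1)^D$ features per cell, and the number of cells is bounded independently of $d$. The least-squares bound in Section B.2 makes the remaining error at most $\varepsilon/4$ within the stated resources. Take the infimum over $c$. □

**Relation to prior work.** Discarding directions with small smoothed gradient and averaging the competitor over them follows Diakonikolas et al. (2024). Lemmas A.2 and B.2 replace their distribution-preserving noise, and Lemma B.3 replaces Gaussian independence. For Gaussian distributions, Lemma B.3 is Wielandt's inequality. Ascolani et al. (2024) prove a related entropy inequality for log-concave distributions.

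## C Proofs of the comparisons

### C.1 Proof of Proposition 5.2

For part (a), draw $w$ uniformly from the unit sphere and let the oracle be $c_w(x)=\operatorname{clip}(w\cdot x)$. Obtain $w'$ by negating the component of $w$ orthogonal to the library. The two oracles give the same library labels and are equally likely, while $\mathbb E|w-w'|^2\ge2$.

Gaussian integration by parts gives $\mathbb E[c_w(X)X]=aw$, where $a=\Pr(|X_1|\le1)>0.68$. Bessel's inequality then gives $\|c_w-c_{w'}\|^2\ge a^2|w-w'|^2$. Any predictor has average squared distance at least $\|c_w-c_{w'}\|^2/4$ from the two oracles. Its expected error is therefore at least $a^2/2>1/5$.

For part (b), assume $K\ge1$ and set $\eta=1/(32K)$. Following Klivans & Kothari (2014), map a parity sample to $x_i=a_i|\xi_i|$ with independent standard Gaussians $\xi_i$, and keep its label. In the planted case, the function $\prod_{i\in I}\operatorname{clip}(rx_i/\eta)$ belongs to $\mathcal C_{r,\,r^{3/2}/\eta}$. It differs from the label with probability at most $2\eta$, so its risk is at most $8\eta$.

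With $\varepsilon=1/4$, the learner has expected risk at most $1/2$ in the planted case. In the null case, every predictor has risk at least one. Constantly many repetitions, each clipped and evaluated on fresh samples, distinguish the cases with an exponent independent of $r$. This contradicts Hypothesis 5.1. □

### C.2 Proof of Theorem 5.3

The reduction chooses the oracle itself and places the parity in the reference distribution. Suppose the stated learner exists, with $C$ a positive integer. We may clip its output to $[-1,1]$. Fix a sparsity $r$, take $\eta=1/4$, and set $t=2C+2$. Constants below may depend on $r,t,\kappa$, and limits are as $d\to\infty$.

**The oracle.** Let $\gamma=N(0,\frac{2}{1+\kappa}I)$ and $\varsigma=\mathbb E_\gamma\sin^2x_1$. Draw a tensor $\xi\in(\mathbb R^d)^{\otimes t}$ with independent standard Gaussian entries. Define
$$S(x)=\frac{(\sin x_1,\dots,\sin x_d)}{\sqrt{\varsigma d}},\qquad G(x)=\langle\xi,S(x)^{\otimes t}\rangle,\qquad y(x)=\sin G(x).$$
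One evaluation takes $O(d^t)$ operations.

A union bound over a $1/(2t)$-net of the sphere shows that, with probability tending to one, $|\langle\xi,w_1\otimes\dots\otimes w_t\rangle|=O(\sqrt d)$ for all unit vectors $w_i$. For every $x$ and unit $w$, we have $|S|\le\varsigma^{-1/2}$ and $|\partial_wS|,|\partial_w^2S|\le(\varsigma d)^{-1/2}$. On this event, the product rule bounds the first two directional derivatives of $G$, and hence of $y$, by constants everywhere.

For independent $X,X'\sim\gamma$, the pair $(G(X),G(X'))$ is conditionally Gaussian, with covariance tending to $I$ in probability. Let $\psi$ be a fixed bounded continuous function and let $\bar\psi$ be its mean under $N(0,1)$. Expanding the square as an integral over $(X,X')$ gives
$$\mathbb E_\xi\Big(\int(\psi(G)-\bar\psi)\,\phi\,d\gamma\Big)^2\longrightarrow0,\tag{18}$$
uniformly over functions $|\phi|\le1$ chosen independently of $\xi$. Write $m_0$ for the mean of $\sin^2$ under $N(0,1)$.

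**The reference distribution.** Given a sample $(a,\ell)$, draw the coordinates $x_i$ independently with density $1+a_i\sin x_i$ relative to the marginal of $\gamma$. Then $x\sim\gamma$. Conditionally on $x$, the $a_i$ are independent with means $\sin x_i$. Accept $x$ with probability $(1+\beta\ell y(x))/2$, for a constant $\beta\in(0,1/2]$ chosen below. The learner receives accepted points as reference samples, and all labels are supplied by $y$.

In the null case, the reference distribution is $\gamma$, whatever the value of $\xi$. In the planted case, it satisfies
$$\frac{dP}{d\gamma}\propto1+\frac\beta2\,y(x)\,\chi(x),\qquad\chi(x)=\prod_{i\in I}\sin x_i.$$
The first two derivatives of $y\chi$ are bounded by constants on the event above. Choose $\beta$ so that the Hessian of $\ln(1+\beta y\chi/2)$ has operator norm at most $(\kappa-1)/2$. The potential of $\gamma$ has Hessian $\frac{1+\kappa}{2}I$, so $P$ satisfies Assumption 3.1.

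**The planted case.** Let $c_0(x)=\cos(\sum_{i\in I}x_i-r\pi/2)$. Since $\mathbb E_\gamma[e^{ix_1}\sin x_1]=i\varsigma$, we have $\mathbb E_\gamma[\chi c_0]=\varsigma^r$. Applying equation 18 to $\sin$, $\sin^2$, and $\sin^3$ gives, in probability,
$$\mathbb E_Py^2\to m_0,\qquad\mathbb E_P[yc_0]\to a_0:=\tfrac12\beta m_0\varsigma^r.$$
Put $\lambda=\min\{a_0,r^{-1/2}\}$ and $g_0=\lambda a_0$. Then $\lambda c_0\in\mathcal C_{1,1}$, and its risk is at most $m_0-2\lambda a_0+\lambda^2+o(1)\le m_0-g_0+o(1)$.

Run the learner with $\varepsilon=g_0/4$. With probability tending to one over $\xi$, its expected risk is at most $m_0-g_0/2$. Markov's inequality shows that its risk is at most $m_0-g_0/4$ with probability at least $g_0/4-o(1)$.

**The null case.** The learner sees $N=O(d^C)$ oracle values. Reveal to it the corresponding values of $G$ as well. These are $N$ adaptively chosen linear measurements of $\xi$. Given the transcript, the component of $\xi$ orthogonal to the measured tensors is still standard Gaussian.

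Resample the other component to obtain $\xi'$, and let $G'$ be the associated function. Then $\xi'$ is standard Gaussian and independent of the returned predictor $h$. Moreover, $\mathbb E|\xi-\xi'|^2\le2N$, because the successive Gram–Schmidt coordinates of $\xi$ are independent standard Gaussians.

The second-moment operator of $S(X)^{\otimes t}$ has norm at most its Frobenius norm, which is
$$\big(\mathbb E\langle S(X),S(X')\rangle^{2t}\big)^{1/2}=O(d^{-t/2}).$$
This estimate holds because the inner product is an average of $d$ independent, bounded, centered variables. It follows that $\mathbb E\int(G-G')^2d\gamma=O(Nd^{-t/2})\to0$.

Equation 18 applied to $G'$ and $\phi=h$ now shows that $\int yh\,d\gamma\to0$ in probability. Therefore
$$R_{\rm sq}(h)\ge\int y^2d\gamma-2\int yh\,d\gamma=m_0-o(1)$$
in probability.

**The test.** Repeat the construction $O(1/g_0)$ times. Estimate each returned predictor's risk to within $g_0/16$ using fresh accepted samples. Declare the planted case if any estimate is below $m_0-g_0/8$. With sufficiently large constant numbers of repetitions and samples, this test succeeds with probability at least $2/3$ for large $d$.

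Each sample is accepted with probability at least $1/4$, so the test uses $O(d^C)$ oracle evaluations with high probability. Its running time is $d^{O(C)}$, with an exponent independent of $r$. This contradicts Hypothesis 5.1. □
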